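\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\pr}{\mathbf{Pr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\title{Active Learning of General Halfspaces with Random Noise:\\ Large Pools Stop Helping}
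\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider pool-based active learning of a halfspace of bias $p$ under the Gaussian distribution on $\R^d$, when each label is flipped independently with probability $\eta\le 1/4$. Diakonikolas, Kane and Ma proved that a learner with $m$ unlabeled examples needs $\tilde\Omega(d/(p\log m))$ labels to reach error $p/2$. We determine how far their bound can be raised at each noise rate. For pool sizes from $\mathrm{poly}(d/p)$ up to $\exp(d/\polylog(d/p))$, the label complexity is
\[
\tilde\Theta\Big(d+\frac dp\,\min\Big\{1,\ \frac{1+\eta/p}{\log m}\Big\}\Big).
\]
Thus noise of rate $p\log m$ cancels the benefit of the pool. For constant $\eta$ and $p\le 1/d$, active learning is no better than passive learning in this whole range, up to logarithmic factors, although $\tilde O(d)$ labels suffice once $m\ge\exp(d\,\polylog(d/p))$. The lower bound is information-theoretic, holds for fully adaptive and improper learners, and exceeds the previous bound by a factor as large as $\tilde\Omega(d)$. Its proof rests on a potential function that controls the posterior of an adaptive learner long after it has queried many points of the small class.
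\end{abstract}

\section{Introduction}

In pool-based active learning, an algorithm receives $m$ unlabeled examples and chooses, one at a time, which of their labels to see. The premise of the model is that unlabeled data is cheap and can be exchanged for labels: a larger pool is more likely to contain the example that the learner wants to ask about. This paper determines the rate of that exchange for Gaussian halfspaces with noisy labels.

For \emph{homogeneous} halfspaces, a pool of polynomial size brings the label complexity down to $d\cdot\polylog(d/\eps)$ for error $\eps$, and random label noise of constant rate does not change this \cite{BL13,YZ17}. A \emph{general} halfspace may have a small class of tiny mass $p$, called its bias, which the learner must first find \cite{Das05}. The basic task is then to reach error $p/2$, half the error of a constant hypothesis. A passive learner needs $\tilde\Theta(d/p)$ labels for it.

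Diakonikolas, Kane and Ma \cite{DKM24} showed that an active learner needs $\tilde\Omega(d/(p\log m))$ labels, even without noise. They also gave a learner that makes $\tilde O(1/p+d)$ membership queries and has error $O(\opt)+\eps$. Their lower bound meets the passive rate for polynomial pools, and weakens steadily until it reaches about $1/p$ for exponential pools. An analogous bound, with the same dependence on $m$, holds for ReLU regression \cite{DKM26}. At the other extreme, Sharma \cite{Sha26} showed that an unlimited noiseless pool is essentially as good as membership queries for a broad family of marginals.

These results suggest that the label complexity falls gradually as the pool grows. Our main result shows that a little random classification noise \cite{AL88} changes this picture. For a noise rate $\eta$, write
\[
L=\log(d/p),\qquad Q=\frac dp\,\min\Big\{1,\ \frac{1+\eta/p}{\log m}\Big\}.
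\]
Throughout, $0<p\le 1/100$, $0\le\eta\le1/4$, and $C$ is a sufficiently large absolute constant.

\begin{theorem}[Main Lower Bound]\label{th:low}
Let $d/p\le m\le\exp(d/L^C)$. For every active learner that makes at most $Q/L^{41}$ label queries to a pool of $m$ Gaussian examples with noise rate $\eta$, there is a target halfspace of bias $p$ such that, with probability at least $9/10$, the output disagrees with the target on Gaussian mass more than $p/2$.
\end{theorem}

To our knowledge, the best earlier bound for this problem is the noiseless one of \cite{DKM24}. Up to powers of $L$, which we have not optimized, Theorem~\ref{th:low} improves it by the factor $\min\{1+\eta/p,\log m\}$. The classical lower bounds for noisy active learning \cite{BDL09,HY15} do not apply here, since they construct their own marginal distributions. Our second result shows that only logarithmic factors are left to improve.

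\begin{theorem}[Matching Upper Bound]\label{th:up}
If $(d/p)^C\le m\le e^d$, then $O(L(d+Q))$ label queries suffice to learn any halfspace of bias $p$ to error $p/2$ under noise rate $\eta$, with probability at least $2/3$. If $m\ge\exp(CdL^2)$, then $O(dL)$ label queries suffice.
\end{theorem}

\begin{corollary}\label{cor:tight}
The label complexity is $\tilde\Theta(d+Q)$ for $(d/p)^C\le m\le \exp(d/L^C)$, and it is $\tilde\Theta(d)$ for $m\ge\exp(CdL^2)$.
\end{corollary}

\paragraph{Pool Size {\em vs} Noise Rate}
Noise of rate at most $p$ is free. Above $p$, the cost grows linearly in $\eta$ until it reaches the passive rate at $\eta\approx p\log m$. For example, take $p=1/d$ and $\eta=1/10$. Every pool from polynomial size up to $\exp(d/\polylog\, d)$ then requires $\tilde\Theta(d^2)$ labels. Without noise, the largest of these pools would need only $\tilde O(d)$. With noise, the entire drop from $d^2$ to $d$ takes place in the window $\log m=\tilde\Theta(d)$. We do not determine the label complexity inside that window.

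This sensitivity to noise is specific to pools of intermediate size. Noise of rate $1/4$ changes the cost of passive learning only by logarithmic factors, and the same holds for unlimited pools. In passive learning it is known to create a \emph{computational} barrier for statistical query algorithms \cite{DDKWZ23}. Theorem~\ref{th:low} holds regardless of running time.

\paragraph{Approximation Ratio in the Agnostic Model}
Random noise is a special case of the agnostic model studied in \cite{DKM24}. So the theorem also limits the use of a large pool when the approximation ratio is close to $1$.

\begin{corollary}\label{cor:agn}
Let $0<\eps\le1/800$ and $4\eps\le\gamma\le1$, and let $m$ be as in Theorem~\ref{th:low} with $p=8\eps$. An agnostic active learner for Gaussian halfspaces that achieves error $(1+\gamma)\opt+\eps$ with probability $2/3$ needs $\tilde\Omega\big(\frac d\eps\min\{1,\frac1{\gamma\log m}\}\big)$ labels.
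\end{corollary}

\subsection{Preliminaries}

\paragraph{Basic Notation}
Logarithms are natural, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $L$. Let $t$ satisfy $\pr_{g\sim N(0,1)}(g>t)=p$. The halfspaces of bias $p$ are $h_w(x)=\sgn(t-w\cdot x)$ for $w\in S^{d-1}$, so $h_w(x)=-1$ exactly when $w\cdot x>t$. Put $\dist(h,h')=\pr_{x\sim N(0,I)}(h(x)\ne h'(x))$. We write $P_V$ for the orthogonal projection onto $V$. A set in a subscript denotes a \emph{sum} for vectors and a \emph{product} for scalars, as in $x_B=\sum_{i\in B}x_i$ and $\ell_B=\prod_{i\in B}\ell_i$.

We use the following standard facts, where $\phi$ is the density of $N(0,1)$. See \cite[Lemma 4.2]{DKS18} for (b) and \cite{DS01} for (c).

\begin{fact}\label{fact}
\begin{enumerate}
\item[(a)] We have $2.3\le t\le\sqrt{2L}$, $tp\le\phi(t)\le2tp$ and $e^{-t^2/2}\le6tp$. For $s\ge t$ and $g\sim N(0,1)$, we have $\pr(g>s)\le p\,e^{-(s^2-t^2)/2}$.
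\item[(b)] If the angle between $w$ and $w'$ is $\vartheta\le\pi/2$, then $\dist(h_w,h_{w'})\le\frac\vartheta2e^{-t^2/2}\le3tp\vartheta$.
\item[(c)] A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/2}$. A $d\times K$ standard Gaussian matrix has expected operator norm at most $\sqrt d+\sqrt K$.
\end{enumerate}
\end{fact}

\paragraph{Problem Definition}
The model is the active learning model of \cite{DKM24}, specialized to random noise.

\begin{definition}[Active Learning with Random Classification Noise]
The pool consists of $m$ independent points from $N(0,I)$. Each point $x$ has one hidden label, equal to $h_w(x)$ flipped independently with probability $\eta$. The learner knows $d,p,\eta$ and sees the whole pool. It adaptively queries labels and outputs an arbitrary classifier $\hat h$. It \emph{succeeds} if $\dist(\hat h,h_w)\le p/2$. The label complexity is the least number of queries with which some learner succeeds with probability at least $2/3$ for every $w\in S^{d-1}$.
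\end{definition}

\section{Lower Bound under Random Noise: Proof of Theorem~\ref{th:low}}

We first describe the difficulty and the plan. Call a query a \emph{hit} if its true label is negative. The argument of \cite{DKM24} uses the fact that any $k\approx d/\log m$ pool points are nearly orthogonal, so that each of the first $k$ hits costs about $1/p$ queries. It has to stop there, because a learner that knows more than $k$ hits can use their sum to pick pool points that are likely to be hits as well.

We must handle $n$ queries with $np\gg k$. The learner then makes far more than $k$ hits, and its labels carry far more than $k$ bits about the target. It does not know, however, which of its negative labels are hits. We show that only about $np^2/\eta$ bits can be used to aim later queries. The proof has three steps.

First, we project out, online, the few directions in which the queries cluster. Second, we stop the experiment as soon as the projected hits cease to be nearly orthogonal. For the stopped experiment, we show that the posterior has sub-Gaussian tails and treats the hits roughly like an independent sample of the queries, up to a factor $\exp(\tilde O(np^2/\eta))$. This is the main step. Third, we show that such a sample triggers the stop with probability $\exp(-\tilde\Omega(k))$. Comparing the two exponents gives the bound $n\gtrsim k\eta/p^2$, while the projection step needs $np\lesssim d$. These are the two terms of $Q$.

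\subsection{Setup and the Geometry of the Pool}

The hypothesis on $m$ gives $d\ge L^C\log m\ge 4^C$. By choosing $C\ge60$ large, we may therefore assume that $L$ exceeds any given absolute constant, and we do so without comment. Set
\begin{gather*}
\delta=\tau=L^{-2},\qquad \rho=L^{-6},\qquad\theta=L^{-11},\qquad r=\lceil L^6\rceil,\qquad\kappa=pL,\\
n=\lfloor Q/L^{41}\rfloor,\qquad k=\lfloor d/(L^{13}\log m)\rfloor,\qquad k_1=\lfloor\rho^2k\rfloor .
\end{gather*}
These satisfy
\begin{equation}\label{eq:par}
L^{18}/p\le n\le e^L\le m,\qquad k\ge L^{46},\qquad k\log m\le\rho^2d/L,\qquad\kappa\ge e^{4-t^2/2},
\end{equation}
where the last inequality follows from Fact~\ref{fact}(a). We may assume that the learner queries exactly $n$ distinct points. By the next lemma, we may also assume that it outputs a direction.

\begin{lemma}\label{lm:dir}
For every classifier $\hat h$ there is $\hat w\in S^{d-1}$ such that $\dist(\hat h,h_w)\le p/2$ implies $w\cdot\hat w>1/2$.
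\end{lemma}
\begin{proof}
Choose $\hat w$ with $\dist(\hat h,h_{\hat w})\le p/2$; if there is none, the claim is vacuous. If also $\dist(\hat h,h_w)\le p/2$, then $h_w$ and $h_{\hat w}$ are both negative on mass at least $p/2$. On that set, $(w+\hat w)\cdot x>2t$. If $w\cdot\hat w\le1/2$, then $\norm{w+\hat w}\le\sqrt3$, and Fact~\ref{fact}(a) bounds the mass by $pe^{-t^2/6}<p/2$.
\end{proof}

For the rest of this section, \emph{we divide all pool points by $\sqrt d$}.

\begin{lemma}\label{lm:pool}
With probability at least $99/100$, the pool has the following properties.
\begin{enumerate}
\item[(P1)] Every set $B$ of at most $k$ points has $(1-\rho)\sqrt{|B|}\le\norm{x_B}\le(1+\rho)\sqrt{|B|}$.
\item[(P2)] For all $K,j\ge1$, all disjoint nonempty sets $B_1,\dots,B_K$ of at most $j$ points each, and every subspace $V$ of any dimension $D$,
\[
\sum_{l=1}^K\frac{\norm{P_Vx_{B_l}}^2}{|B_l|}\le4D\Big(1+\frac Kd\Big)+\frac{20Kj\log m}{d}.
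\]
\end{enumerate}
\end{lemma}
\begin{proof}
For a fixed nonempty $B$, the vector $\sqrt{d/|B|}\,x_B$ is standard Gaussian. By Fact~\ref{fact}(c), (P1) fails with probability at most $2m^ke^{-\rho^2d/8}\le1/200$.

For (P2), fix the sets and $D$. The corresponding vectors are the columns of a $d\times K$ standard Gaussian matrix $G$. The function $\sup_{\dim V=D}\norm{P_VG}_F$ is $1$-Lipschitz and has mean at most $\sqrt D(\sqrt d+\sqrt K)$. It exceeds this by $\sqrt{10Kj\log m}$ with probability at most $m^{-5Kj}$. Otherwise, squaring and dividing by $d$ gives (P2). There are at most $m^{Kj}$ choices of the sets, so the total failure probability is at most $d\sum_{K,j}m^{-4Kj}\le1/200$.
\end{proof}

Fix a pool with these properties, and fix the coins of the learner. A \emph{transcript} is a label sequence $y\in\{\pm1\}^n$. The $i$-th query $x_i$ is a function of $y_{<i}$, and $\hat w$ is a function of $y$.

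Draw $w$ from $\pi=N(0,(1+\tau^2)I)$ and let the target be $h_{w/\norm w}$. The set of hits is
\[
A(w)=\{i\in[n]:w\cdot x_i>t\norm w/\sqrt d\}.
\]
Let $\Omega=\{w:\norm w^2\ge d\}$. By Chebyshev's inequality, $\pi(\Omega)\ge99/100$. For $w\in\Omega$, every hit has $w\cdot x_i\ge t$. Say that the learner \emph{wins} if $w\in\Omega$ and $w\cdot\hat w\ge\sqrt d/2$. Our goal is to show that it wins with probability at most $1/100$. For small noise, this follows from the path-counting argument of \cite{DKM24}, which we include for completeness.

\begin{lemma}\label{lm:small}
If $\eta<pL^{13}$, the learner wins with probability at most $1/100$.
\end{lemma}
\begin{proof}
In this case $n\kappa\le k/L$. Fix all the flips, so that the learner is a decision tree that branches on whether a query is a hit. At most $\binom nk$ paths end at a $k$-th hit. If $w\in\Omega$ follows such a path, with hit set $B$, then $w\cdot x_B\ge kt$. By (P1), this has probability at most $\exp\big(-\frac{kt^2}{2(1+\tau^2)(1+\rho)^2}\big)\le\kappa^k$. At most $n^k$ leaves have fewer than $k$ hits, and the output of each wins with probability at most $e^{-d/16}$. The total is at most $(e/L)^k+e^{kL-d/16}\le1/100$.
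\end{proof}

From now on, assume $\eta\ge pL^{13}$ and put $\Delta=n\kappa^2/\eta$. The definition of $n$ gives $\Delta\le k/L^{25}$, and
\begin{equation}\label{eq:par2}
\frac\kappa\eta\le\frac\theta L,\qquad\frac{\kappa n}d\le\frac\theta L,\qquad\frac\Delta\theta\le\frac{k_1}L,\qquad r\Delta\le\min\Big\{\frac{k_1}2,\frac{\eta n}{12}\Big\}.
\end{equation}
Let $\mathbb P_0$, with expectation $\E_0$, be the law under which the labels are independent and negative with probability $\eta$. Define
\[
\ell_i=\begin{cases}(1-\eta)/\eta&\text{if }y_i=-1,\\ \eta/(1-\eta)&\text{if }y_i=+1,\end{cases}\qquad\qquad\kappa_i=\kappa\ell_i .
\]
Then $\E_0\ell_i=1$ and $p^2\le\kappa_i\le\kappa/\eta\le1$. Given $w$, the true law of the transcript has density $\ell_{A(w)}$ with respect to $\mathbb P_0$. Call a transcript \emph{regular} if it has at most $2\eta n$ negative labels.

\subsection{Removing the Directions Favored by the Learner}

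The learner may choose all its queries to be correlated with one vector, in which case large sets of hits are far from orthogonal. We remove such directions with a weighted form of online principal component analysis \cite{BGKL15,KL15}.

Start with $V_0=\{0\}$ and $\Sigma_0=0$. At step $i$, put
\[
z_i=P_{V_{i-1}}x_i,\qquad v_i=x_i-z_i .
\]
After seeing $y_i$, split the spectral decomposition of $\Sigma_{i-1}+\kappa_iv_iv_i^\top$ as $R_i+\Sigma_i$, where $R_i$ collects the eigenvalues that are at least $\theta$. Let $W_i$ be the range of $R_i$, and let $V_i=V_{i-1}+W_i$. Note that $z_i$ and $v_i$ are functions of $y_{<i}$.

\begin{lemma}\label{lm:proj}
Every transcript satisfies $\sum_i\kappa_iv_iv_i^\top\preceq2\theta I$. For a regular transcript, there is a set $X\subseteq[n]$ with $\sum_{i\in X}\kappa_i\le k_1/L$ such that:
\begin{enumerate}
\item[(a)] $\norm{z_i}\le\rho$ for all $i\notin X$;
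\item[(b)] if $|B|\le k$, then $\norm{z_B}\le4L\sqrt{|B|}$, and if also $B\cap X=\emptyset$, then $\norm{z_B}\le2L\rho\sqrt{|B|}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By induction, $\Sigma_i$ has norm below $\theta$ and range in $V_i^\perp$, and $W_i\perp V_{i-1}$. Since $\kappa_i\norm{v_i}^2\le\theta$, the nonzero eigenvalues of $R_i$ lie in $[\theta,2\theta]$. The matrices on the right of
$\sum_i\kappa_iv_iv_i^\top=\Sigma_n+\sum_iR_i$
have orthogonal ranges. This proves the first claim.

Let $V=V_n$ and $D=\dim V$. Take the trace of the same identity on $V$, and use $P_Vv_i=(P_V-P_{V_{i-1}})x_i$. This gives $\theta D\le\sum_i\kappa_i\norm{P_Vx_i}^2$. We have $\kappa_i\le\kappa+(\kappa/\eta)\one\{y_i=-1\}$. For a regular transcript, apply (P2) with $j=1$ to all queries and to those with negative labels:
\[
\theta D\le\Big(\frac{8\kappa}\eta+\frac{12\kappa n}d\Big)D+\frac{60\kappa n\log m}d .
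\]
By \eqref{eq:par2}, it follows that $D\le120\kappa n\log m/(\theta d)\le\log m$.

Take a maximal family of disjoint sets $B\subseteq[n]$ with $|B|\le k$ and $\norm{P_Vx_B}>\rho\sqrt{|B|}$. Let $K$ be its size and $X$ its union. By (P2) and \eqref{eq:par}, $K\rho^2\le4D+K\rho^2/2$. Hence
\[
|X|\le\frac{8kD}{\rho^2}\le\frac{960\,\kappa n}{\theta L}\le\frac{\kappa n}\theta,\qquad\text{so}\qquad\sum_{i\in X}\kappa_i\le\frac\Delta\theta\le\frac{k_1}L .
\]
By maximality, $\norm{P_Vx_B}\le\rho\sqrt{|B|}$ whenever $|B|\le k$ and $B\cap X=\emptyset$. This gives (a).

For (b), write $z_i=\sum_{j<i}P_{W_j}x_i$. For each pair $j<i$, there is exactly one dyadic interval $I$ with $j$ in its left half $I^-$ and $i$ in its right half $I^+$. Therefore
\[
z_B=\sum_I\Big(\sum_{j\in I^-}P_{W_j}\Big)x_{B\cap I^+}.
\]
The intervals of one length contribute orthogonal vectors, whose squared norms add up to at most $\sum_I\norm{P_Vx_{B\cap I^+}}^2$. This is at most $4|B|$ by (P1), and at most $\rho^2|B|$ if $B\cap X=\emptyset$. There are at most $2L$ lengths.
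\end{proof}

We can now say when the experiment stops.

\begin{definition}[Good Sets]
Fix a transcript and $w$. A set $A\subseteq[n]$ is \emph{good} if every $B\subseteq A$ satisfies:
\begin{enumerate}
\item[(G1)] if $|B|\le k$, then $\norm{z_B}\le L^{-4}\sqrt k$;
\item[(G2)] if $|B|\le k$, then $w\cdot z_B\le k/t$;
\item[(G3)] if $|B|>k$, then $\norm{v_B}\le(1+\delta)\sqrt{|B|}$.
\end{enumerate}
Let $A^*(w)=\{i\in A(w):A(w)\cap[i]\text{ is good}\}$, and let $\mu$ be the measure on $\Omega$ with density $\ell_{A^*(w)}$ with respect to $\pi$.
\end{definition}

Subsets of good sets are good, so $A^*(w)$ is the longest good initial segment of $A(w)$. Whether $i\in A^*(w)$ depends only on $w$ and $y_{<i}$. The measure $\mu$, which depends on the transcript, is the unnormalized posterior of the stopped experiment. Truncating a likelihood ratio is a familiar device in detection problems; see, e.g., \cite{AV14}.

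\subsection{Controlling the Posterior via a Potential Function}

The following proposition is the core of the proof.

\begin{proposition}\label{pr:key}
There is a function $Z$ of the transcript, with $(\E_0Z^2)^{1/2}\le6e^{r\Delta}$, such that for every transcript:
\begin{enumerate}
\item[(a)] $\mu\{w:J\subseteq A^*(w)\}\le Z\,2^{|J|}\kappa_J$ for all $J\subseteq[n]$;
\item[(b)] $\mu\{w:w\cdot c\ge s\}\le Z\exp\big(-s^2/(8L^2\norm c^2)\big)$ for all $c\ne0$ and $s\ge0$.
\end{enumerate}
\end{proposition}

The idea is to track the likelihood averaged over $N(a,I)$, for all centers $a$ at once. The label of $x_i$ affects only the part of this average in which $x_i$ is a hit. That part is roughly $\kappa$ times the average over $N(a+tx_i,I)$. The learner controls this translation, but the $L^r$ norm over $a$ is invariant under translations, so its choice does not matter. We then bound the growth of the norm one label at a time, as in the inductive proof of hypercontractivity \cite{OD14}.

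To make this precise, let a \emph{state} be a pair $\omega=(a,j)\in\R^d\times\{0,1,2,\dots\}$. Norms $\norm\cdot_r$ of functions of the state refer to Lebesgue measure times counting measure. Define
\[
T_i(a,j)=\begin{cases}(a+tx_i,\ j+1)&\text{if }j<k,\\(a+tv_i,\ j+1)&\text{if }j\ge k.\end{cases}
\]
Then $\norm{f\circ T_i}_r\le\norm f_r$ for every $f$. For $B\subseteq[n]$, let $T_B$ apply the maps $T_i$, $i\in B$, starting with the largest index and proceeding in decreasing order. Let $\varphi$ and $\varphi_\tau$ be the densities of $N(0,I)$ and $N(0,\tau^2I)$, and put
\[
F(w,(a,j))=\varphi(w-a)\,\varphi_\tau(a)^{1/r}\,\one\{j\le n\}.
\]
For a fixed $J\subseteq[n]$, let $A_i(w)=(A^*(w)\cap[i])\setminus J$ and define
\[
G_i^J(w,\omega)=\min_{B\subseteq A_i(w)}\kappa^{|B|}F(w,T_B\omega),\qquad
M_i^J(\omega)=\int_{\R^d}\ell_{A_i(w)}\,G_i^J(w,\omega)\,dw .
\]
The minimum forces the comparison with a translate to hold exactly. We first bound the potential $\norm{M_i^J}_r^r$, and then show that the minimum costs little on good sets.

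\begin{lemma}\label{lm:pot}
For every fixed $J\subseteq[n]$, we have $\E_0\norm{M_n^J}_r^r\le(n+1)e^{r^2\Delta}$.
\end{lemma}
\begin{proof}
We drop the superscript $J$. Initially $\norm{M_0}_r^r=n+1$. If $i\notin A_i(w)$, then $G_i(w,\cdot)=G_{i-1}(w,\cdot)$. If $i\in A_i(w)$, then
\[
G_i(w,\omega)=\min\{G_{i-1}(w,\omega),\ \kappa\,G_{i-1}(w,T_i\omega)\}.
\]
With $\xi=\ell_i-1$, we can therefore write $M_i=M'+\xi M''$, where
\begin{align*}
M'(\omega)&=\int\ell_{A_{i-1}(w)}G_i(w,\omega)\,dw\le M_{i-1}(\omega),\\
M''(\omega)&=\int\ell_{A_{i-1}(w)}G_i(w,\omega)\one\{i\in A_i(w)\}\,dw\le\kappa M_{i-1}(T_i\omega).
\end{align*}
Both functions are nonnegative and determined by $y_{<i}$. Under $\mathbb P_0$, the variable $\xi$ is independent of $y_{<i}$, has mean zero, and satisfies $|\xi|\le1/\eta$ and $\E_0\xi^2\le1/\eta$. Expanding the $r$-th power and using H\"older's inequality,
\[
\E_0\big[\norm{M_i}_r^r\,\big|\,y_{<i}\big]\le\norm{M_{i-1}}_r^r\Big(1+\sum_{q=2}^r\binom rq\eta^{1-q}\kappa^q\Big)\le\norm{M_{i-1}}_r^r\Big(1+\frac{r^2\kappa^2}\eta\Big).
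\]
The last step uses $r\kappa/\eta\le1$. Iterating over $i$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:key}]
Let $Z=3\max_J2^{-|J|}\norm{M_n^J}_r$. Summing Lemma~\ref{lm:pot} over $J$ gives
\[
\E_0(Z/3)^r\le(1+2^{-r})^n(n+1)e^{r^2\Delta}\le2^re^{r^2\Delta},
\]
which implies the moment bound. Put $\lambda=1/(r\tau^2)\le L^{-2}$ and
\[
\alpha=1-\frac{(1+\lambda)\tau^2}{1+\tau^2}\in[1-2\tau^2,1],\qquad\beta=\frac{(1+\lambda)\tau}{\sqrt{1+\tau^2}}\le2\tau .
\]
We will show that, for every transcript, every $J\subseteq[n]$ and every $b\in\R^d$,
\begin{equation}\label{eq:key}
\int\one\{J\subseteq A^*(w)\}\,e^{\alpha b\cdot w}\,d\mu(w)\le Z\,2^{|J|}\kappa_J\,e^{L^2\norm b^2}.
\end{equation}
Part (a) is the case $b=0$. Part (b) follows from Markov's inequality with $J=\emptyset$ and $\alpha b=sc/(4L^2\norm c^2)$, since $\alpha^2\ge1/2$.

\emph{The translations are short and point toward $w$.}
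Fix $w\in\Omega$ with $J\subseteq A^*(w)$. For $B\subseteq A^*(w)\setminus J$, write $q=|B|+|J|$. Then $T_BT_J(a,0)=(a+t\sigma(B),q)$ for a vector $\sigma(B)$ that does not depend on $a$. We claim that
\begin{equation}\label{eq:shift}
\norm{\sigma(B)}\le(1+2\delta)\sqrt q,\qquad w\cdot\sigma(B)\ge q(t-1/t).
\end{equation}
If $q\le k$, then $\sigma(B)=x_{B\cup J}$ is a sum of hits, and (P1) gives the claim. Otherwise, there is a partition $B\cup J=B'\cup B''$ with $|B'|=k$ and
\[
\sigma(B)=x_{B'}+v_{B''}=v_{B\cup J}+z_{B'}=x_{B\cup J}-z_{B''}.
\]
The middle form gives the norm bound, by (G3) and (G1). The last form gives the other bound by (G2), because $B''$ splits into at most $q/k$ sets of size at most $k$.

\emph{The minimum costs little for a typical center.}
The density of the prior is $\pi(w)=\int\varphi(w-u)\varphi_\tau(u)\,du$. As a function of $u$, the ratio $\varphi(w-u)\varphi_\tau(u)/\pi(w)$ is the density of
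\[
u=\frac{\tau^2}{1+\tau^2}\,w+\frac\tau{\sqrt{1+\tau^2}}\,g,\qquad g\sim N(0,I).
\]
For this $u$ we have $w-(1+\lambda)u=\alpha w-\beta g$. Call $u$ \emph{typical} if $g\cdot b\le0$ and $g\cdot\sigma(B)\le2\sqrt{qL}\,\norm{\sigma(B)}$ for all $B$ as above. This fails with probability at most $1/2+\sum_{q\ge1}n^qe^{-2qL}\le2/3$.

Let $u$ be typical and put $\zeta=b+t\sigma(B)$. Direct computation gives
\[
\log\frac{F(w,(u+\zeta,q))}{F(w,(u,0))}=\zeta\cdot(\alpha w-\beta g)-\frac{1+\lambda}2\norm\zeta^2 .
\]
We bound the terms using \eqref{eq:shift}, $t^2\le2L$, and $\norm\zeta^2\le(1+L^{-2})t^2\norm{\sigma(B)}^2+(1+L^2)\norm b^2$:
\[
\alpha\,\zeta\cdot w\ge\alpha b\cdot w+q(t^2-2),\qquad\beta\,\zeta\cdot g\le q,\qquad\frac{1+\lambda}2\norm\zeta^2\le\frac{qt^2}2+q+L^2\norm b^2 .
\]
The logarithm is thus at least $\alpha b\cdot w-L^2\norm b^2+q(t^2/2-4)$. Now use $\kappa\ge e^{4-t^2/2}$ and minimize over $B$. For every typical $u$, we obtain
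\[
F(w,(u,0))\,e^{\alpha b\cdot w}\le e^{L^2\norm b^2}\kappa^{|J|}\,G_n^J\big(w,T_J(u+b,0)\big).
\]

\emph{Averaging over the center.}
Multiply by $\varphi_\tau(u)^{1-1/r}$ and integrate over typical $u$. The left side becomes at least $\pi(w)e^{\alpha b\cdot w}/3$. Next, multiply by $\ell_{A^*(w)}=\ell_J\,\ell_{A_n(w)}$ and integrate over those $w\in\Omega$ with $J\subseteq A^*(w)$. This bounds the left side of \eqref{eq:key} by
\[
3e^{L^2\norm b^2}\kappa_J\int\varphi_\tau(u)^{1-1/r}M_n^J\big(T_J(u+b,0)\big)\,du\le3e^{L^2\norm b^2}\kappa_J\norm{M_n^J}_r,
\]
where we used H\"older's inequality and translation invariance. This proves \eqref{eq:key}.
\end{proof}

\subsection{Counting Correlated Sets of Queries}

To show that the experiment rarely stops, we need a union bound over the sets that violate (G3). An independent sample from an incoherent family of vectors is known to be well conditioned with high probability \cite{Tro08}. Proposition~\ref{pr:key} only bounds inclusion probabilities, so we need a counting statement of this kind. We prove one in the style of the container method \cite{BMS15,ST15}: a small part of a violating set confines the rest to a set of small weight.

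Fix a regular transcript and the set $X$ of Lemma~\ref{lm:proj}. Call $B\subseteq[n]\setminus X$ \emph{heavy} if $\norm{v_B}^2>(1+\delta)|B|$. Let $\mathcal H$ be the family of inclusion-minimal heavy sets.

\begin{lemma}\label{lm:cont}
We have $\sum_{B\in\mathcal H}2^{|B|}\kappa_B\le e^{-k}$.
\end{lemma}
\begin{proof}
Property (P1) gives $|x_i\cdot x_j|\le4\rho$ for $i\ne j$. By Lemma~\ref{lm:proj}(a), distinct $i,j\notin X$ then have $|v_i\cdot v_j|\le7\rho$. Also $\norm{v_i}\le1+\rho$.

Let $B\in\mathcal H$ and $q=|B|$. By (P1) and Lemma~\ref{lm:proj}(b), no set of size at most $k$ is heavy, so $q>k$. For $i\in B$, the set $B\setminus\{i\}$ is not heavy, so
\[
v_i\cdot v_{B\setminus\{i\}}\ge\tfrac12\big(1+\delta-\norm{v_i}^2\big)\ge\delta/3 .
\]
Let $U$ contain each element of $B$ independently with probability $L^{-3}$, and let $Y=v_i\cdot v_{U\setminus\{i\}}$. Its mean $\nu$ is at least $L^{-5}/3$, and its centered summands are bounded by $7\rho\le\nu$. If $s^2$ is its variance, then
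\[
\E Y^4\le8(\nu^4+3s^4+\nu^2s^2)\le24(\E Y^2)^2 .
\]
By the Paley--Zygmund inequality applied to $Y^2$, we have $|Y|\ge L^{-5}/6$ with probability at least $1/50$.

Take $K=\lceil100L\rceil$ independent copies $U_1,\dots,U_K$ of $U$. Except with probability $ne^{-2L}$, every $i\in B$ has $|Y|\ge L^{-5}/6$ in some copy. With probability at least $1/2$, we have $\sum_l|U_l|\le q/L$. Fix an outcome with both properties. Each $U_l$ is then a proper subset of $B$, so it is not heavy.

Call any tuple $(U_1,\dots,U_K)$ of subsets of $[n]$ a \emph{$q$-seed} if $\sum_l|U_l|\le q/L$ and $\norm{v_{U_l}}^2\le2|U_l|$ for all $l$. Its \emph{container} is
\[
\Gamma=\{i\in[n]:\max_l|v_i\cdot v_{U_l}|\ge L^{-5}/6\}.
\]
We have shown that every $B\in\mathcal H$ of size $q$ consists of the union of a $q$-seed together with $j=q-|\bigcup_lU_l|\ge q/2$ elements of its container. By the first claim of Lemma~\ref{lm:proj},
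\[
\sum_{i\in\Gamma}\kappa_i\le36L^{10}\sum_l2\theta\norm{v_{U_l}}^2\le144L^9\theta q\le q/L .
\]
Since all $\kappa_i\le1$, the sum of $\kappa_B$ over the sets $B$ arising from one seed is at most $(q/L)^j/j!\le(2e/L)^{q/2}$. The number of $q$-seeds is at most $(nK+1)^{q/L}\le e^{2q}$. Hence
\[
\sum_{B\in\mathcal H}2^{|B|}\kappa_B\le\sum_{q>k}\big(2e^2\sqrt{2e/L}\big)^q\le e^{-k}.\qedhere
\]
\end{proof}

It remains to combine the three steps.

\begin{proof}[Proof of Theorem~\ref{th:low}]
Suppose that the learner wins with probability at most $1/100$ for every pool satisfying Lemma~\ref{lm:pool} and every value of its coins. By Lemmas~\ref{lm:dir} and~\ref{lm:pool} and the bound on $\pi(\Omega)$, it then succeeds on a random target with probability at most $3/100$. Some fixed target therefore satisfies the theorem. By Lemma~\ref{lm:small}, we only need to bound the winning probability for $\eta\ge pL^{13}$.

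For each $w$, the function $\ell_{A^*(w)}$ is a probability density with respect to $\mathbb P_0$, because the event $i\in A^*(w)$ is determined by $y_{<i}$. It agrees with the true density on the event $A^*(w)=A(w)$. The two densities thus give equal mass to the complement of that event as well. It follows that
\[
\pr(\text{the learner wins})\le\E_0\,\mu(\mathcal E),\qquad
\mathcal E=\{w:A^*(w)\ne A(w)\}\cup\{w:w\cdot\hat w\ge\sqrt d/2\}.
\]

Fix a regular transcript. By Proposition~\ref{pr:key}(b), the second part of $\mathcal E$ has measure at most $Ze^{-d/(32L^2)}\le Ze^{-k}$. For $w$ in the first part, let $A^+$ consist of $A^*(w)$ and the next hit. The set $A^+$ is not good, and we distinguish three cases.

\emph{Case 1: $|A^+\cap X|>\rho^2k$.} Then $A^*(w)$ contains $k_1$ elements of $X$. By Proposition~\ref{pr:key}(a) and Lemma~\ref{lm:proj}, such $w$ have measure at most $Z(2k_1/L)^{k_1}/k_1!\le Ze^{-k_1}$.

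In the other cases, $|A^+\cap X|\le\rho^2k$. For $B\subseteq A^+$ with $|B|\le k$, apply Lemma~\ref{lm:proj}(b) to $B\cap X$ and $B\setminus X$. This gives $\norm{z_B}\le6L\rho\sqrt k\le L^{-4}\sqrt k$, so (G1) holds.

\emph{Case 2: (G2) fails.} Then $w\cdot z_B>k/t$ for one of at most $n^k$ sets $B$ with $\norm{z_B}\le L^{-4}\sqrt k$. By Proposition~\ref{pr:key}(b), such $w$ have measure at most $Zn^ke^{-L^5k/16}\le Ze^{-k}$.

\emph{Case 3: (G3) fails for some $B\subseteq A^+$.} By (P1) and Lemma~\ref{lm:proj}(b), we have $\norm{v_{B\cap X}}\le(2+4L)\rho\sqrt k\le\delta\sqrt{|B|}/2$. Hence $\norm{v_{B\setminus X}}>(1+\delta/2)\sqrt{|B|}$, and $B\setminus X$ is heavy. So $A^*(w)$ contains $B'\setminus\{i\}$ for some $B'\in\mathcal H$ and $i\in B'$. By Proposition~\ref{pr:key}(a), Lemma~\ref{lm:cont} and $\kappa_i\ge p^2$, such $w$ have measure at most $Znp^{-2}e^{-k}\le Ze^{3L-k}$.

Altogether, $\mu(\mathcal E)\le4Ze^{-k_1}$ for regular transcripts. The remaining transcripts have $\mathbb P_0$-probability at most $e^{-\eta n/3}$ by the Chernoff bound. For them, $\mu(\mathcal E)\le Z$ by Proposition~\ref{pr:key}(a) with $J=\emptyset$. The Cauchy--Schwarz inequality, \eqref{eq:par2} and \eqref{eq:par} now give
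\[
\E_0\,\mu(\mathcal E)\le6e^{r\Delta}\big(4e^{-k_1}+e^{-\eta n/6}\big)\le24e^{-k_1/2}+6e^{-\eta n/12}\le\frac1{100}.\qedhere
\]
\end{proof}

\section{Learning from a Large Noisy Pool: Proof of Theorem~\ref{th:up}}

We return to unscaled pool points and a unit target vector $w$. The learner uses two known tools: estimation of Chow parameters, here by summing the examples with negative labels, and localization by rejection sampling \cite{DKS18,DKM24}. The first of these has recently been analyzed for passive learning under several noise models in \cite{MMV26}.

Algorithm~\ref{alg} first computes a rough estimate $a$ of $tw$, whose error may have norm of order $\sqrt{\log m}$. The pool is large enough to simulate samples from $N(a,I)$, and under this distribution the target is nearly balanced. Below, $C_0$ and $C_1$ are large absolute constants, chosen before $C$.

\begin{algorithm}[h]
\caption{\textsc{Shift and Estimate} (learning a biased halfspace from a noisy pool)}\label{alg}
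\begin{algorithmic}[1]
\State\textbf{Input:} a pool of $m$ points, bias $p$, noise rate $\eta$
\State Query the first $n_1=\lceil C_1t^2(p+\eta)d/(p^2\log m)\rceil$ points
\State $a\gets\frac{t}{(1-2\eta)\phi(t)\,n_1}\sum_{i\le n_1}x_i\one\{y_i=-1\}$
\State Simulate $n_2=\lceil C_0dt^2\rceil$ samples $x_i'$ from $N(a,I)$ by rejection from the rest of the pool
\State Query their labels $y_i'$ and set $c\gets\frac1{n_2}\sum_i(x_i'-a)\one\{y_i'=-1\}$
\State\Return $h_{c/\norm c}$
\end{algorithmic}
\end{algorithm}

The next lemma analyzes Lines 4--6 in a form that covers both parts of the theorem.

\begin{lemma}\label{lm:rej}
Let $m\ge(1000n_2)^2$, and suppose the learner holds $a\in\R^d$ and $s>0$ with $|t-a\cdot w|\le s$. Let $f$ be the density of $N(a,s^2I)$ with respect to $N(0,I)$, and suppose that $f>\sqrt m$ with probability at most $1/(100n_2)$ under $N(a,s^2I)$. Then $n_2$ label queries to $\lfloor m/2\rfloor$ fresh pool points suffice to succeed with probability at least $9/10$.
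\end{lemma}
\begin{proof}
Accept a point $x$ with probability $f(x)/\sqrt m$ if this is at most $1$, and reject it otherwise. The acceptance rate is at least $1/(2\sqrt m)$. By Markov's inequality, we collect $n_2$ points except with probability $1/100$. The first $n_2$ accepted points of an infinite stream are within total variation distance $1/100$ of independent samples $a+sg_i$ with $g_i\sim N(0,I)$.

Such a sample is truly negative exactly when $w\cdot g_i>t'$, where $t'=(t-a\cdot w)/s\in[-1,1]$. So $c=\frac1{n_2}\sum_ig_i\one\{y_i'=-1\}$ has mean $(1-2\eta)\phi(t')w$, of length at least $1/10$, and $\E\norm{c-\E c}^2\le d/n_2\le1/(C_0t^2)$. With probability $99/100$, the angle between $c$ and $w$ is at most $1/(6t)$. Fact~\ref{fact}(b) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:up}]
Let $(d/p)^C\le m\le e^d$. Then $n_1\le m/2$ and $m\ge(1000n_2)^2$. Since $\E[x\one\{y=-1\}]=(1-2\eta)\phi(t)w$, we have $\E a=tw$. The coefficient in Line 3 is at most $2/(pn_1)$. Moreover,
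\[
\E[(w\cdot x)^2\one\{y=-1\}]\le\eta+t\phi(t)+p\le3t^2(p+\eta),\qquad
\E[\norm{P_{w^\perp}x}^2\one\{y=-1\}]\le d(p+\eta).
\]
Therefore $\E(a\cdot w-t)^2\le12/C_1$ and $\E\norm{P_{w^\perp}a}^2\le(\log m)/C_1$. With probability $9/10$, we get $|a\cdot w-t|\le1$ and $\norm a^2\le(t+1)^2+(\log m)/32\le(\log m)/16$.

In that case, apply Lemma~\ref{lm:rej} with $s=1$. Its hypothesis holds because $\log f$ has law $N(\norm a^2/2,\norm a^2)$ under $N(a,I)$, so $f>\sqrt m$ has probability at most $1/m$. Algorithm~\ref{alg} thus succeeds with probability at least $4/5$, using
\[
n_1+n_2=O\Big(dL+\frac{dL}p\cdot\frac{1+\eta/p}{\log m}\Big)\quad\text{labels.}
\]

Passive learning supplies the other term of the minimum in $Q$. Take a net of $S^{d-1}$ with angular radius $1/(48t)$ and size $e^{O(dL)}$. By Fact~\ref{fact}(b), it gives a halfspace $h_0$ with $\dist(h_0,h_w)\le p/16$. Suppose $\dist(h,h_w)=u>p/2$. On a random noisy example, the loss of $h$ minus the loss of $h_0$ has mean at least $u/3$ and second moment at most $2u$. By Bernstein's inequality and a union bound, minimizing the empirical error over the net succeeds with $O(dL/p)$ labels. The better of the two learners uses $O(L(d+Q))$ labels.

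Finally, let $m\ge\exp(CdL^2)$, and apply Lemma~\ref{lm:rej} with $a=0$ and $s=t$. Here $f(x)\le e^{\norm x^2/2}$. Under $N(0,t^2I)$, the event $f>\sqrt m$ therefore has probability at most $\pr(\chi^2_d>CdL/2)\le2^{d/2}e^{-CdL/8}\le1/(100n_2)$. So $n_2=O(dL)$ labels suffice.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:tight} and~\ref{cor:agn}]
For Corollary~\ref{cor:tight}, it remains to show that $\Omega(d)$ labels are always needed. Given the pool and its coins, a learner making $n$ queries has at most $2^n$ outputs. By Lemma~\ref{lm:dir}, each output succeeds only on a spherical cap of measure $e^{-\Omega(d)}$.

For Corollary~\ref{cor:agn}, take $p=8\eps$ and $\eta=\eps/\gamma\le1/4$. The error of a classifier $h$ on noisy labels is $\eta+(1-2\eta)\dist(h,h_w)$, so $\opt=\eta$. An error of at most $(1+\gamma)\opt+\eps=\eta+2\eps$ forces $\dist(h,h_w)\le4\eps=p/2$, and Theorem~\ref{th:low} applies.
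\end{proof}

\end{document}
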